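# Risk Re-splitting for Chance-constrained LQG Games: Exact Equilibria of the Linear Reformulation without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear reformulation of a general-sum chance-constrained linear quadratic Gaussian game, for which Ren et al. proposed dual ascent with an $\mathcal O(1/k)$ rate. Their analysis implicitly requires monotonicity, and we show that the iteration can diverge without it. We assume instead a nonsingular Riccati recursion, a bounded state box, input matrices of full column rank, and feasibility. Given the Riccati gains, we compute in polynomial time a policy that meets the chance constraints and is an exact feedback generalized Nash equilibrium of the reformulation. To achieve this, the algorithm changes, at some time steps, how the risk of the box is split between opposite faces. The risk allocated to each chance constraint is unchanged. For a horizon $p\tau$ and an explicit coupling constant $\theta$, it suffices to solve $p$ convex quadratic programs and re-split at $p-1$ steps if $\theta(\tau+1)\le2$. For $\tau\ge2$ and policies with the Riccati gains, the same task is PPAD-hard when $2$ is replaced by any larger constant. If the split is fixed and the constraints are strictly feasible, we compute a safe $\Delta$-equilibrium in time polynomial in the horizon, the conditioning and $1/\Delta$, for each fixed state dimension.

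## I. Introduction

Robots that share a workspace often have objectives that depend on one another. A vehicle that follows another, for instance, pays for every change in the leader's speed. A planner for such a team has to handle these couplings, keep the probability of a collision low, and stop after finitely many steps. This paper addresses the three requirements together for linear quadratic Gaussian (LQG) games.

Without constraints, a feedback Nash equilibrium follows from coupled Riccati equations [2]. Feedback generalized Nash equilibria (GNE) of deterministic constrained games were studied in [3], [4], and an augmented Lagrangian method for chance constraints was given in [5]. The closest work to ours is by Ren, Salizzoni, Gürsoy and Kamgarpour [1]. They replace the chance constraints by linear constraints on the expected state and apply dual ascent to a shared multiplier. Their main theorem states an $\mathcal O(1/k)$ rate under a strong duality assumption. They leave open both a weaker assumption and a guarantee after finitely many iterations.

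The multiplier sought in [1] solves a linear complementarity problem (LCP); see [7], and [6] for a related model. Monotone problems of this kind are well understood. The extragradient method converges linearly [9], and a single convex quadratic program (QP) gives an exact solution [8], [10]. However, Ren and Kamgarpour [7, Remark 1] report that the matrix of the present LCP is in general neither symmetric nor sign-definite, and they leave its solvability open. Without monotonicity, pivoting methods [11] have no general polynomial bound. Approximation schemes for indefinite QPs [12] are exponential in the number of negative eigenvalues, which here can grow linearly with the horizon.

We use a freedom that the reformulation in [1] leaves unspecified. The state box carries one risk level, and this level must be split among the faces of the box before the constraint becomes linear. Choosing the split at a few time steps turns the feedback game into a sequence of short games that can be solved backward. Under the assumptions listed in the abstract, our contributions are as follows.

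- We compute in polynomial time a safe policy that is an exact feedback GNE of the re-split reformulation. Neither monotonicity nor strong duality is assumed. On a horizon $T$, at most $\min\{T,3\theta T/2\}$ steps are re-split, and none if the LCP is monotone (Theorem 1, Corollary 1).
- We show that the trade-off in Theorem 1 between coupling and re-split steps has the optimal constant. This holds for policies with the Riccati gains, unless PPAD problems are solvable in polynomial time (Theorem 2).
- For a fixed split, strictly feasible constraints and a fixed state dimension, we give an approximation scheme with a safe output. It is polynomial in the horizon, the conditioning and the inverse accuracy, with no restriction on the coupling (Theorem 3).

Section IV also gives a game that satisfies the assumption of [1] and on which dual ascent diverges for every step size.

Treating risk as a design variable is due to Ono and Williams [13], and fixing intermediate states is familiar from multiple shooting [14]. The dynamic program behind Theorem 3 follows the table-passing method of Kearns, Littman and Singh [15].

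*Notations:* We write $[a]=\{1,\dots,a\}$ and $\|x\|_P^2=x^\top Px$. Unmarked norms are Euclidean or spectral. Vector inequalities hold entrywise, and $\Psi$ is the standard normal distribution function.

## II. Problem Formulation

As in [1], $N$ agents control the system
$$x_{t+1}=A_tx_t+\sum_{i=1}^NB_t^iu_t^i+w_t,\qquad t=0,\dots,T-1. \tag{1}$$
The state $x_0\in\mathbb R^{n_x}$ is known, and the $w_t\sim\mathcal N(0,W_t)$ are independent with $W_t\succ0$. Let $B_t=[B_t^1,\dots,B_t^N]$. Player $i$ uses a measurable feedback policy $u^i_t=\gamma^i_t(x_t)$ with square-integrable inputs and pays
$$\mathcal J^i(\gamma)=\mathbb E\sum_{t=0}^{T-1}\left(\|x_{t+1}\|^2_{Q^i_{t+1}}+\|u^i_t\|^2_{R^i_t}\right), \tag{2}$$
where $Q^i_t\succeq0$ and $R^i_t\succ0$. The players share the chance constraints
$$\mathbb P(x_t\in\mathcal X^k)\ge1-\epsilon^k_t\qquad\text{for all }k\text{ and }t\in[T]. \tag{3}$$
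The *risk allocation* $(\epsilon^k_t)$ is positive and sums to $\epsilon<1$. It is prescribed, and we never change it. One of the sets $\mathcal X^k$ is the box $x_{\min}\le x\le x_{\max}$. The others express pairwise collision avoidance.

We need the Riccati recursion of the unconstrained game [2]. With $P^i_T=Q^i_T$ and $Q^i_0=0$, it reads
$$\begin{gathered}R^i_tK^i_t=B_t^{i\top}P^i_{t+1}F_t,\qquad F_t=A_t-\textstyle\sum_jB^j_tK^j_t,\\ P^i_t=Q^i_t+K^{i\top}_tR^i_tK^i_t+F_t^\top P^i_{t+1}F_t.\end{gathered} \tag{4}$$
The first line is a linear system for the gains. Its matrix $\Phi_t$ has off-diagonal blocks $B^{i\top}_tP^i_{t+1}B^j_t$ and diagonal blocks
$$G^i_t=R^i_t+B^{i\top}_tP^i_{t+1}B^i_t\succ0.$$

**Assumption 1.** Every $\Phi_t$ is nonsingular.

The algorithm of [1] also needs this to be well defined. For a deterministic vector $v=(v^i_t)$, let $\gamma_v$ denote the policy $u^i_t=-K^i_tx_t+v^i_t$. All policies computed in [1], and here, have this form.

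### A. Linear approximation of the chance constraints

Following [1], replace each collision avoidance set by a half-space contained in it. The box is an intersection of $2n_x$ half-spaces, its *faces*, whose normals are plus or minus the coordinate vectors. Over the horizon this gives $M$ half-spaces $a_m^\top x_{t(m)}\le b_m$ with $a_m\ne0$.

Each half-space receives a risk $\epsilon_m>0$. A collision half-space inherits its $\epsilon^k_t$. The risks of the faces at time $t$ must add up to the $\epsilon^k_t$ of the box. We call a choice of face risks a *split*, and we are given a *nominal* one, such as the uniform split.

Under every $\gamma_v$, the state covariance satisfies $\Sigma_0=0$ and $\Sigma_{t+1}=F_t\Sigma_tF_t^\top+W_t$. (The appendix of [1] uses $A_t$ here, but a feedback policy requires $F_t$.) Put $\sigma_m=\|a_m\|_{\Sigma_{t(m)}}>0$ and
$$g_m=a_m^\top\mathbb Ex_{t(m)}+c_m,\qquad c_m=\sigma_m\Psi^{-1}(1-\epsilon_m)-b_m.$$
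In the reformulated game the offsets $c_m$ are constants, and player $i$ solves
$$\min_{\gamma^i}\ \mathcal J^i(\gamma)\quad\text{s.t. (1) and }g\le0. \tag{5}$$

**Definition 1.** A policy feasible for (5) is a *$\Delta$-GNE* if no player can save more than $\Delta$ by switching alone to another feedback policy that keeps $g\le0$. A $0$-GNE is a *feedback GNE*.

**Lemma 1.** *Under Assumption 1 and for any split, every policy $\gamma_v$ with $g\le0$ satisfies (3).*

The proof is in Appendix A. Every split therefore gives a valid reformulation of the same chance constraints.

**Assumption 2.** The box is bounded, every $B_t$ has full column rank, and some policy is feasible for (5) with the nominal split.

The rank condition holds when each robot drives its own states with non-redundant inputs. Only joint feasibility is required.

## III. Solving the Constrained LQG Games

We first write the equilibrium conditions in a form that is triangular in time. We then present the algorithm, show that its guarantee is sharp, and treat the case of a fixed split.

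### A. Characterizing the equilibrium policy

Let $F_{t,s}=F_t\cdots F_{s+1}$, with $F_{t,t}=I$. Under $\gamma_v$,
$$\mathbb Ex_{t+1}=F_{t,-1}x_0+\sum_{s\le t}F_{t,s}B_sv_s. \tag{6}$$
Hence $g=Ev-q$ for a matrix $E$ and a vector $q$, and only $q$ depends on the split. Write $Z=\{v:Ev\le q\}$.

Let $G_t=\operatorname{diag}(G^1_t,\dots,G^N_t)$. For $s\le t$, let $C_{s,t}$ have zero diagonal blocks and $(i,j)$ block $(F_{t,s}B^i_s)^\top P^i_{t+1}B^j_t$ for $i\ne j$. Define the matrix $S$ and the *coupling constant* $\theta$ by
$$(Sv)_s=G_sv_s+\sum_{t\ge s}C_{s,t}v_t,\qquad \theta=\max_{s\le t}\|G_s^{-1/2}C_{s,t}G_t^{-1/2}\|. \tag{7}$$
The matrix $S$ is block upper triangular with diagonal blocks $\Phi_t$, so it is nonsingular. If the dynamics and costs of the robots are decoupled, then $\theta=0$.

**Lemma 2.** *Let Assumption 1 hold.*

*(a) The gradient of $\mathcal J^i(\gamma_v)$ with respect to $v^i$ is $2(Sv)^i$.*

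*(b) The policy $\gamma_v$ is a $\Delta$-GNE with $\Delta=\lambda^\top(q-Ev)$ whenever*
$$2Sv+E^\top\lambda=0,\qquad\lambda\ge0,\qquad Ev\le q. \tag{8}$$

*(c) Under Assumption 2, $Z$ is nonempty and compact. For any $q$ that makes $Z$ nonempty and compact, (8) has a solution with $\Delta=0$.*

The proof is in Appendix B. Part (b) allows nonlinear deviations, and part (c) replaces the duality assumption of [1].

Eliminating $v$ from (8) gives
$$-g=q+H\lambda,\qquad H=\tfrac12ES^{-1}E^\top,\qquad L:=\|H\|.$$
Dual ascent is the iteration $\lambda\leftarrow\max(0,\lambda-\eta(q+H\lambda))$. Its analysis in [1] treats $g$ as the gradient of a concave function of $\lambda$. This requires $H$ to be symmetric and positive semidefinite. We call the LCP *monotone* under the weaker condition $H+H^\top\succeq0$.

Running times below are measured in the bit size of rational data $(S,E,q)$. They thus start after the Riccati recursion and the evaluation of the quantiles, both of which dual ascent also needs.

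### B. Backward window algorithm

Choose times $0=t_0<t_1<\dots<t_p=T$, and call $t_1,\dots,t_{p-1}$ *checkpoints*. Window $j$ consists of the inputs with $t_{j-1}\le t<t_j$ and the constraints with $t_{j-1}<t(m)\le t_j$.

A subscript $(j)$ selects the part of a vector in window $j$. Let $S_{jl}$ be the window blocks of $S$, and let $E_j$ be the $j$th diagonal block of $E$. Put $H_j=\frac12E_jS_{jj}^{-1}E_j^\top$.

---

**Algorithm 1** Backward window algorithm

1. Find $\bar v\in Z$ for the nominal split by a linear program (LP). Let $\bar s$ be $q-E\bar v$, with the entries of all faces at checkpoints replaced by $0$.
2. For $j=p,\dots,1$, set $f_j=\sum_{l>j}S_{jl}v_{(l)}$ and $h_j=\bar s_{(j)}+E_j(\bar v_{(j)}+S_{jj}^{-1}f_j)$. Compute
$$\mu_j\in\arg\min\{\mu^\top(H_j\mu+h_j):\ \mu\ge0,\ H_j\mu+h_j\ge0\}, \tag{9}$$
and set $v_{(j)}=-S_{jj}^{-1}(f_j+\frac12E_j^\top\mu_j)$.
3. By an LP, find $\lambda\ge0$ with $2Sv+E^\top\lambda=0$ and $\lambda^\top(\bar s-E(v-\bar v))=0$. For each pair of opposite faces at a checkpoint, subtract the smaller multiplier from both.
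4. For each face $m$ at a checkpoint with $\lambda_m>0$, replace $\epsilon_m$ by
$$\epsilon'_m=1-\Psi\big((b_m-a_m^\top\mathbb Ex_{t(m)})/\sigma_m\big),$$
where the mean is taken under $\gamma_v$. Add $\epsilon_m-\epsilon'_m$ to the risk of the opposite face.
5. Return $\gamma_v$ and the new split.

---

**Theorem 1.** *Let Assumptions 1 and 2 hold. For any choice of windows, Algorithm 1 is well defined and has the following properties.*

*(i) The new split preserves every $\epsilon^k_t$. It equals the nominal split except at the $p-1$ checkpoints.*

*(ii) The policy $\gamma_v$ satisfies (3). It is an exact feedback GNE of (5) for the new split, with shared multiplier $\lambda$.*

*(iii) If $H_j+H_j^\top\succeq0$ for all $j$, the $p$ programs (9) are convex and $v$ can be computed in polynomial time. This condition holds whenever every window has at most $\tau$ steps and*
$$\theta(\tau+1)\le2. \tag{10}$$

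*Proof.* **Step 1: fixing the checkpoints separates the constraints.** Let
$$\bar Z=\{v':E(v'-\bar v)\le\bar s\}.$$
Then $\bar v\in\bar Z\subseteq Z$. All faces at a checkpoint have $\bar s_m=0$. Hence every $v'\in\bar Z$ has the same expected state there as $\bar v$.

Suppose $v'$ and $\bar v$ have the same expected state at $t_{j-1}$. By (6), the rows of $E(v'-\bar v)$ in window $j$ then equal $E_j(v'_{(j)}-\bar v_{(j)})$. The expected states always agree at $t_0$, so induction on $j$ gives
$$\bar Z=Z_1\times\dots\times Z_p,\qquad Z_j=\{z:E_j(z-\bar v_{(j)})\le\bar s_{(j)}\}.$$
Each $Z_j$ is nonempty and compact, because $\bar Z$ is.

**Step 2: each window is solvable.** By Brouwer's theorem, the map $z\mapsto\operatorname{proj}_{Z_j}(z-S_{jj}z-f_j)$ has a fixed point $z\in Z_j$. It satisfies
$$(S_{jj}z+f_j)^\top(z'-z)\ge0\qquad\text{for all }z'\in Z_j. \tag{11}$$
By LP duality, a point $z\in Z_j$ satisfies (11) if and only if some $\mu\ge0$ satisfies
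$$2(S_{jj}z+f_j)+E_j^\top\mu=0,\qquad\mu^\top\big(\bar s_{(j)}-E_j(z-\bar v_{(j)})\big)=0.$$
Solving the first equation for $z$ turns the slack in the second into $H_j\mu+h_j$. The objective of (9) is nonnegative on its feasible set. Hence its minimum is $0$, and every minimizer gives a point $v_{(j)}\in Z_j$ that satisfies (11).

**Step 3: the windows fit together.** Since $S$ is upper triangular, $(Sv)_{(j)}=S_{jj}v_{(j)}+f_j$. In particular, solving an earlier window does not disturb a later one. Summing (11) over $j$ and using Step 1, we obtain $v\in\bar Z$ and
$$(Sv)^\top(v'-v)\ge0\qquad\text{for all }v'\in\bar Z.$$
LP duality now provides the multiplier in line 3. Opposite faces at a checkpoint have opposite rows in $E$, and both have zero slack in $\bar Z$. The subtraction in line 3 therefore preserves both equations. It leaves at most one positive multiplier in each pair.

**Step 4: a valid split supports the multiplier.** The number $\epsilon'_m>0$ is the probability that $\gamma_v$ violates face $m$. Since $v\in Z$, we have $\epsilon'_m\le\epsilon_m$. Line 4 thus keeps all risks positive and preserves the total risk of each pair. This proves (i).

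Let $q'$ correspond to the new split. There are three kinds of rows.

- A checkpoint face with $\lambda_m>0$ has $q'_m=(Ev)_m$, by the choice of $\epsilon'_m$.
- A checkpoint face with $\lambda_m=0$ has not lost risk, so $q'_m\ge q_m\ge(Ev)_m$.
- Every other row has $q'_m-(Ev)_m=(\bar s-E(v-\bar v))_m\ge0$, and this slack is zero if $\lambda_m>0$.

Thus (8) holds for $q'$ with $\Delta=0$. Lemmas 1 and 2 give (ii).

**Step 5: short windows are convex.** Given $\mu$, put $z=\frac12S_{jj}^{-1}E_j^\top\mu$ and $\alpha_t=\|z_t\|_{G_t}$. With sums taken over window $j$, (7) gives
$$\tfrac12\mu^\top H_j\mu=z^\top S_{jj}z\ge\sum_t\alpha_t^2-\theta\sum_{s\le t}\alpha_s\alpha_t.$$
For a window of at most $\tau$ steps, the Cauchy–Schwarz inequality gives
$$\sum_{s\le t}\alpha_s\alpha_t=\tfrac12\Big(\sum_t\alpha_t\Big)^2+\tfrac12\sum_t\alpha_t^2\le\frac{\tau+1}2\sum_t\alpha_t^2.$$
So (10) implies $H_j+H_j^\top\succeq0$.

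Rational convex QPs can be solved exactly in polynomial time [16]. It remains to control bit sizes across windows. Given a minimizer of (9), use an LP to move to a vertex of the feasible set at which the same constraints remain active. This vertex is also a minimizer.

By Cramer's rule, the vertex is the image of $h_j$ under a matrix whose size is polynomial in that of $H_j$. The vectors $v_{(j)}$ therefore solve a unit triangular linear system with coefficients of polynomial size. Hence they, and all $h_j$, have polynomial size. ∎

**Corollary 1.** *Under Assumptions 1 and 2, one can compute in polynomial time a policy that satisfies (3) and is an exact feedback GNE of (5) for some split. This split differs from the nominal one at no more than $\min\{T,3\theta T/2\}$ time steps. If $H+H^\top\succeq0$, it is the nominal split.*

*Proof.* For each $\tau\in[T]$, cut the horizon into windows of length $\tau$, the last one possibly shorter. Run Algorithm 1 with the largest $\tau$ for which all $H_j+H_j^\top$ are positive semidefinite. If $H+H^\top\succeq0$, which includes the case $\theta=0$, there is one window and no checkpoint.

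If $0<\theta\le1$, then $\tau_0=\lfloor2/\theta\rfloor-1\ge1$ satisfies (10). Moreover, $2/\theta<\tau_0+2\le3\tau_0$. The number of checkpoints is therefore at most $\lceil T/\tau_0\rceil-1<3\theta T/2$.

If no $\tau$ passes the test, then $\theta>1$. In that case treat all of $1,\dots,T$ as checkpoints. Then $\bar Z=\{\bar v\}$ by the rank condition, and Steps 3 and 4 apply with $v=\bar v$. ∎

The guarantee in [1] is asymptotic and gives neither safety nor an equilibrium at a finite iteration. Theorem 1 gives both after $p$ QPs. Wherever the analysis of [1] applies, we may take $p=1$ and keep the nominal split. In that case (9) is the known QP of [8], [10]. The new case is $p>1$, where the game as a whole need not be monotone.

### C. Sharpness of the coupling condition

For $T=p\tau$, Theorem 1 needs only $p-1$ re-split steps under (10). The constant in (10) cannot be increased, even if the offsets at those steps may be changed arbitrarily.

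**Theorem 2.** *Fix integers $\tau\ge2$ and $p\ge1$, and a number $\nu>0$. Consider games (5) with rational data that satisfy Assumptions 1 and 2, with $T=p\tau$ and $\theta(\tau+1)\le2+\nu$. It is PPAD-hard to find a rational $v$ such that $\gamma_v$ is a feedback GNE after some change of the offsets $c_m$ at no more than $p-1$ time steps. This holds even if the box is the only constraint.*

The proof is in Appendix C. Taking $p=1$ shows that, for a fixed split and $T\ge2$, the threshold between polynomial time and PPAD-hardness is $\theta(T+1)=2$.

### D. Keeping the nominal split

The games in Theorem 2 have a large state dimension. If the dimension is fixed, we can keep the nominal split and approximate its equilibrium for any coupling and horizon.

Let $M_0$ be the largest number of half-spaces at one time step, and let $d=(N+1)n_x$. Under Assumption 2 we have $N\le n_x$ and $M_0\le2n_x+N^2$.

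**Theorem 3.** *Let Assumptions 1 and 2 hold, and suppose $Ev^\circ\le q-\beta\mathbf 1$ for some $v^\circ$ and $\beta>0$. Let*
$$\Lambda\ge\frac{8\|S\|}{\beta}\max_{v\in Z}\|v\|^2,\qquad0<\Delta\le\beta\Lambda/2.$$
*Then a $\Delta$-GNE of (5) for the nominal split, satisfying (3), can be computed by a graph search that solves at most*
$$T\,2^{M_0}\left(2+\frac{8dTL\Lambda^2}{\Delta}\right)^{2d}$$
*LPs, each in at most $M_0$ variables.*

The proof is in Appendix D. The number $\Lambda$ bounds the equilibrium multipliers. Thus $L\Lambda^2/\Delta$ corresponds to the iteration count $\mathcal O(L\|\lambda^*\|^2/\Delta)$ stated in [1] for a start at zero. For fixed $n_x$, Theorem 3 is polynomial in this quantity and in $T$ without monotonicity, and its output is exactly feasible.

## IV. Case Studies

Both case studies are analytical.

### A. Divergence of dual ascent

Take two robots on a line, with $T=1$, $x_0=0$ and $x_1=u_0+w_0$. Let $R^1=R^2=1$, and let the state costs be $(x^1+3x^2)^2$ and $(3x^1+x^2)^2$. The expected separation $z=\mathbb E(x^1_1-x^2_1)$ must lie in $[1,2]$, so $g=(1-z,\ z-2)$.

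Either robot can achieve $z=3/2$ whatever the other does. The strong Slater condition of [1, Remark 1] therefore holds, and so does the assumption of its main theorem. Here
$$S=\begin{bmatrix}2&3\\3&2\end{bmatrix},\qquad v=\frac{\lambda_2-\lambda_1}{2}\begin{bmatrix}1\\-1\end{bmatrix},\qquad z=\lambda_2-\lambda_1.$$
Feasibility forces $\lambda_2>0$, so the unique equilibrium multiplier is $\lambda^*=(0,2)$.

Start dual ascent at $0$ with any step size $\eta>0$. After $k$ updates,
$$\lambda=\big((1+\eta)^k-1,\ 0\big).$$
The violation $g_1=1+\lambda_1$ tends to infinity, both for the iterates and for their averages.

Along this ray, the dual function of [1], namely $\mathcal J^i(\gamma_v)+\lambda^\top g$, equals $\frac94\lambda_1^2+\lambda_1$ plus a constant. It is neither concave nor bounded above. The one-sided inequality in [1, Theorem 1] holds here only because this function tends to $+\infty$. The claimed convergence to a GNE fails.

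Adding the box $|\mathbb Ex^i_1|\le2$ makes Assumption 2 hold but does not stop the divergence. By symmetry, the two violated faces carry a common multiplier $\mu\ge0$, and then $z=-\lambda_1-\mu$.

### B. Sampled-data games

Suppose a continuous-time game is sampled with period $h$. Assume that
$$\|B^i_t\|\le bh,\qquad R^i_t\succeq\rho hI,\qquad\|P^i_t\|\le\pi,\qquad\|F_{t,s}\|\le\psi,$$
with positive constants that do not depend on $h$. Each off-diagonal block of $G_s^{-1/2}C_{s,t}G_t^{-1/2}$ has norm at most $b^2\pi\psi h/\rho$. Hence $\theta\le(N-1)b^2\pi\psi h/\rho$.

Under Assumptions 1 and 2, Corollary 1 then re-splits at most
$$\frac{3(N-1)b^2\pi\psi}{2\rho}\,Th$$
time steps. This bound depends on the physical duration $Th$ and does not grow as the sampling is refined. The fraction of re-split steps is $\mathcal O(h)$, with no smallness condition on the constants.

### C. Limitations

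The equilibrium in Theorem 1 belongs to the re-split game. Its expected states at the checkpoints are those of the reference $\bar v$, and it need not be an approximate equilibrium for the nominal split. If every step is a checkpoint, which can happen when $\theta$ is not small, the algorithm merely supports the reference trajectory.

The exponent in Theorem 3 is large, so that result is mainly theoretical. As in [1], all equilibria refer to the reformulation (5), whose offsets stay fixed when a player deviates. The planner must also know all costs and dynamics.

## V. Conclusion

Dual ascent can diverge in general-sum chance-constrained LQG games. Under Assumptions 1 and 2, re-splitting the risk of the state box yields a safe, exact feedback GNE of the reformulated game in polynomial time. The condition $\theta(\tau+1)\le2$ on the spacing of the re-split steps has the best possible constant for policies with the Riccati gains, unless PPAD problems are tractable. For a fixed split, strict feasibility and a fixed state dimension give a safe approximation scheme. It remains open how to extend these results to games in which a deviation also changes the covariance used in the constraints.

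## Appendix

### A. Proof of Lemma 1

Under $\gamma_v$, the variable $a_m^\top x_{t(m)}$ is Gaussian with variance $\sigma_m^2$. Hence $g_m\le0$ is equivalent to $\mathbb P(a_m^\top x_{t(m)}>b_m)\le\epsilon_m$. For a collision constraint, (3) follows because the half-space lies in the safe set. For the box, it follows from the union bound over the faces. ∎

### B. Proof of Lemma 2

Fix player $i$ and let the others follow $\gamma_v$. For an arbitrary policy of player $i$, define the random vector $\tilde v_t=u^i_t+K^i_tx_t$ and the deterministic vector $d_t=\sum_{j\ne i}B^j_tv^j_t$. Then
$$x_{t+1}=F_tx_t+B^i_t\tilde v_t+d_t+w_t.$$
Expand the squares and use (4). The terms bilinear in $x_t$ and $\tilde v_t$ cancel, which leaves
$$\begin{aligned}\mathbb E\big[\|u^i_t\|^2_{R^i_t}+\|x_{t+1}\|^2_{P^i_{t+1}}\big]={}&\mathbb E\|x_t\|^2_{P^i_t-Q^i_t}+\mathbb E\|\tilde v_t\|^2_{G^i_t}+2d_t^\top P^i_{t+1}\mathbb Ex_{t+1}\\&-\|d_t\|^2_{P^i_{t+1}}+\operatorname{tr}(P^i_{t+1}W_t).\end{aligned}$$
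Summing over $t$ gives
$$\mathcal J^i=\sum_t\Big(\mathbb E\|\tilde v_t\|^2_{G^i_t}+2d_t^\top P^i_{t+1}\mathbb Ex_{t+1}\Big)+\text{const}, \tag{12}$$
where the constant does not depend on the policy of player $i$. The means are given by (6), with $\mathbb E\tilde v$ in place of $v^i$.

(a) Differentiate (12) for deterministic $\tilde v$ and compare with (7).

(b) By (12), the Lagrangian $\mathcal J^i+\lambda^\top g$ equals $\sum_t\mathbb E\|\tilde v_t\|^2_{G^i_t}$ plus an affine function of $\mathbb E\tilde v$. By Jensen's inequality, replacing $\tilde v$ by its mean does not increase it. On deterministic vectors it is convex, and by (8) its gradient vanishes at $v^i$. So $\gamma^i_v$ minimizes the Lagrangian over all policies. For any feasible unilateral deviation $\gamma'$,
$$\mathcal J^i(\gamma')\ge\mathcal J^i(\gamma')+\lambda^\top g(\gamma')\ge\mathcal J^i(\gamma_v)-\lambda^\top(q-Ev).$$

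(c) Given a feasible policy, the vector with entries $\mathbb E(u^i_t+K^i_tx_t)$ yields the same means, so it lies in $Z$. On $Z$ the means are bounded. Since $B_tv_t=\mathbb Ex_{t+1}-F_t\mathbb Ex_t$ and $B_t$ has full column rank, $Z$ is compact.

If $Z$ is nonempty and compact, Brouwer's theorem gives a fixed point $v$ of $v\mapsto\operatorname{proj}_Z(v-Sv)$. This point minimizes the linear function $v'\mapsto2(Sv)^\top v'$ over $Z$. LP duality yields (8) with $\Delta=0$. ∎

### C. Proof of Theorem 2

We may assume $\nu<1$. Fix rationals $\kappa>1$ and $\varepsilon>0$ such that $\phi=1/(1+\varepsilon^2)$ satisfies $2\kappa\phi^{1-\tau}\le2+\nu$.

**(1) A hard fixed point problem on a box.** Finding a symmetric Nash equilibrium of a rational symmetric two-player game is PPAD-hard [17], [18]. Let $\Gamma\in[1,2]^{n\times n}$ be the rescaled cost matrix of such a game. Define a box and a linear map by
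$$X=[0,2]^n\times\{1\},\qquad D(z,z_0)=(z-\Gamma z+z_0\mathbf 1,\ 0).$$
Suppose $(z,1)=\operatorname{proj}_X(D(z,1))$. If $z_a=2$, then $(\Gamma z)_a\le1$, which contradicts $\Gamma_{aa}\ge1$. Hence $\Gamma z\ge\mathbf 1$, with equality wherever $z_a>0$. It follows that $z\ne0$ and that $z/\|z\|_1$ is a symmetric equilibrium.

**(2) Reducing the norm.** Choose $\ell\ge2$ with $\kappa^\ell\ge\|D\|$ and $\ell=\mathcal O(\log(n+1))$. On the box $\hat X=\prod_{j=1}^\ell\kappa^{j-\ell}X$, define
$$(\hat Dz)^1=\kappa^{1-\ell}Dz^\ell,\qquad(\hat Dz)^{j+1}=\kappa z^j\quad(j<\ell).$$
The matrix $\hat D$ has zero diagonal and norm $\kappa$. If $z=\operatorname{proj}_{\hat X}(\hat Dz)$, then $z^{j+1}=\kappa z^j$ for $j<\ell$. Consequently $z^\ell=\operatorname{proj}_X(Dz^\ell)$, which solves the problem in part (1).

**(3) The game.** Use one player with a scalar input for each coordinate of $\hat X$. With $e_i$ the $i$th coordinate vector, put
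$$\omega=\sum_{0\le s\le t<\tau}\phi^{t-s},\qquad C=-\frac{\tau}{\phi\omega}\hat D,\qquad m_i=\varepsilon e_i+\varepsilon^{-1}C^\top e_i.$$
Let $\chi_t=0$ if $\tau$ divides $t$, and $\chi_t=1$ otherwise. The state is $x=(\xi,y,\tilde y)\in\mathbb R^{3N}$, with $x_0=0$. Abbreviate $\hat u_t=u_t+\chi_t\phi(\varepsilon^2I+C)\xi_t$. Up to additive noise with covariance $I$, the dynamics are
$$\xi_{t+1}=\chi_t\phi\xi_t+\hat u_t,\qquad y_{t+1}=\hat u_t,\qquad\tilde y_{t+1}=\chi_t(\hat u_t-y_t).$$
Each $B_t$ has full column rank. Let $\Pi^i$ be the matrix of the quadratic form $x\mapsto(m_i^\top\xi)^2$. Set $R^i_t=1$ and $Q^i_t=(1-\chi_t\phi)\Pi^i$ for $t\in[T]$.

We claim that (4) is solved by
$$P^i_t=\Pi^i\quad(t\in[T]),\qquad K^i_tx=\chi_t\phi\varepsilon\,m_i^\top\xi.$$
With these gains, $\hat u_t=u_t+K_tx_t$, and the $\xi$-component of $F_tx$ is $\chi_t\phi\xi$. The gain equation follows from $m_i^\top e_i=\varepsilon$. The second line of (4) follows from $\phi^2(\varepsilon^2+1)=\phi$. The terminal condition holds because $\chi_T=0$.

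The horizon splits into $p$ windows of length $\tau$, with $F_t=0$ at the start of each. We have $G_t=\phi^{-1}I$. Moreover, $C_{s,t}=\phi^{t-s}C$ if $s\le t$ lie in the same window, and $C_{s,t}=0$ otherwise. Since $\omega\ge\phi^{\tau-1}\tau(\tau+1)/2$,
$$\theta=\phi\|C\|=\frac{\tau\kappa}{\omega}\le\frac{2+\nu}{\tau+1}<1.$$
In particular $\Phi_t=\phi^{-1}(I+\phi C)$ is nonsingular, so Assumption 1 holds.

Choose the box bounds so that $g\le0$ reads
$$\mathbb Ey_t\in\hat X,\qquad\mathbb E\tilde y_t=0,\qquad\|\mathbb E\xi_t\|_\infty\le2\tau\qquad(t\in[T]).$$
Under $\gamma_v$, these constraints say exactly that $v_t$ is constant on each window and lies in $\hat X$. The bound on $\xi$ is redundant. Thus Assumption 2 holds. The data of (5), as well as $(S,E,q)$, are rational and of polynomial size.

**(4) Decoding.** Let $\gamma_v$ be a feedback GNE after the offsets are changed at no more than $p-1$ time steps. Some window has no changed offset, and there $v_t=z$ for some $z\in\hat X$.

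In this window, player $i$ can replace $z_i$ by any value $z'_i$ in its interval of $\hat X$. This deviation is feasible, because it affects neither the other windows nor the expected states of the other players. By Lemma 2(a), optimality requires $(z'_i-z_i)\sum_s(Sv)^i_s\ge0$, where the sum is over the window. We have
$$\sum_s(Sv)_s=\frac\tau\phi z+\omega Cz=\frac\tau\phi(z-\hat Dz).$$
Hence $z=\operatorname{proj}_{\hat X}(\hat Dz)$. Testing all $p$ windows finds such a $z$, and parts (1) and (2) recover a symmetric equilibrium of $\Gamma$. ∎

### D. Proof of Theorem 3

Put $\delta=\Delta/\Lambda\le\beta/2$. Call $\lambda\ge0$ *acceptable* if $q+H\lambda\ge0$ and $(q+H\lambda)_m\le\delta$ whenever $\lambda_m>0$. Throughout, $v=-\frac12S^{-1}E^\top\lambda$.

**(1) It suffices to find an acceptable multiplier.** For such a $\lambda$ we have $v\in Z$ and
$$\tfrac\beta2\|\lambda\|_1\le\lambda^\top E(v-v^\circ)=2(Sv)^\top(v^\circ-v)\le4\|S\|\max_{v'\in Z}\|v'\|^2.$$
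So $\|\lambda\|_1\le\Lambda$ and $\lambda^\top(q-Ev)\le\Lambda\delta=\Delta$. Lemmas 1 and 2 show that $\gamma_v$ has the required properties.

Let $\hat q=q-\frac\delta2\mathbf 1$. The polytope $\{v:Ev\le\hat q\}$ is compact and contains $v^\circ$. By Lemma 2(c), there is $\hat\lambda\ge0$ with $\hat q+H\hat\lambda\ge0$ and $\hat\lambda^\top(\hat q+H\hat\lambda)=0$. This multiplier is acceptable, so $\|\hat\lambda\|_1\le\Lambda$.

**(2) The past and the future interact through $d$ numbers.** Group the rows and columns of $H$ by time.

Suppose $\lambda$ is supported on times $\le t$. Then $(E^\top\lambda)_s=0$ for $s\ge t$, and triangularity gives $v_s=0$ for $s\ge t$. The rows of $Ev$ after time $t$ are thus linear in the shift of $\mathbb Ex_t$. Hence $\operatorname{rank}H_{>t,\le t}\le n_x$.

Suppose instead that $\lambda$ is supported on times $>t$. For $s<t$, consider the equation of player $i$ at time $s$ in $2Sv+E^\top\lambda=0$. Its terms involving $\lambda$ or $v_t,\dots,v_{T-1}$ add up to $(F_{t-1,s}B^i_s)^\top\zeta^i$, where $\zeta^i\in\mathbb R^{n_x}$ does not depend on $s$. So $v_0,\dots,v_{t-1}$ are linear in $(\zeta^1,\dots,\zeta^N)$. Hence $\operatorname{rank}H_{\le t,>t}\le Nn_x$.

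Define $z_t(\lambda)\in\mathbb R^M$ to be $H_{\le t,>t}\lambda_{>t}$ on the rows of times $\le t$, and $H_{>t,\le t}\lambda_{\le t}$ on the other rows. It lies in a subspace $V_t$ of dimension at most $d$, with $V_0=V_T=\{0\}$. Also $\|z_t(\hat\lambda)\|_\infty\le L\Lambda$. With $H^t$ the block column of time $t$, we have
$$\begin{aligned}z_t-z_{t-1}&=H^t\lambda_t&&\text{on rows of times}>t,\\ z_{t-1}-z_t&=H^t\lambda_t&&\text{on rows of times}<t,\\ z_{t-1}+z_t+H^t\lambda_t&=H\lambda&&\text{on rows of time }t.\end{aligned} \tag{13}$$

**(3) A layered graph.** Let $\alpha=\delta/(4T)$. Choose $\dim V_t$ coordinates that form a basis of the linear functionals on $V_t$, such that every coordinate has coefficients in $[-2,2]$ in this basis. This is an approximate barycentric spanner [19]. It is found in polynomial time by exchanging a basis element whenever this more than doubles the absolute determinant.

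Round the chosen coordinates to multiples of $\alpha/d$. This maps each $z\in V_t$ with $\|z\|_\infty\le L\Lambda$ to a point within distance $\alpha$ in the maximum norm. The rounded points lie in a grid $\mathcal Y_t$ with
$$|\mathcal Y_t|\le(2+2dL\Lambda/\alpha)^d=(2+8dTL\Lambda^2/\Delta)^d.$$
Join $y\in\mathcal Y_{t-1}$ to $y'\in\mathcal Y_t$ if some $\lambda_t\ge0$ satisfies the following conditions entrywise.

- On rows of times $>t$, $|y'-y-H^t\lambda_t|\le2\alpha$.
- On rows of times $<t$, $|y-y'-H^t\lambda_t|\le2\alpha$.
- On rows of time $t$, the vector $\hat q+y+y'+H^t\lambda_t$ is at least $-2\alpha$, and it is at most $2\alpha$ wherever $\lambda_t$ is positive.

Enumerating the support of $\lambda_t$ decides each edge with at most $2^{M_0}$ LPs. This gives the stated count.

**(4) Paths give acceptable multipliers.** By (13), the roundings of $z_0(\hat\lambda),\dots,z_T(\hat\lambda)$ form a path through all layers. A graph search therefore finds some path $y_0=0,y_1,\dots,y_T=0$. Let $\lambda$ collect the vectors $\lambda_t$ of its edges.

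On the rows of time $t$, summing the first two edge conditions along the path gives
$$\Big|y_{t-1}-\sum_{s<t}H^s\lambda_s\Big|\le2\alpha(t-1),\qquad\Big|y_t-\sum_{s>t}H^s\lambda_s\Big|\le2\alpha(T-t).$$
Together with the third condition, this shows that $\hat q+H\lambda\ge-2\alpha T\,\mathbf 1$, and that $(\hat q+H\lambda)_m\le2\alpha T$ whenever $\lambda_m>0$. Since $2\alpha T=\delta/2$, the multiplier $\lambda$ is acceptable. ∎
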